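# Runtime of optimization algorithms for noisy smooth functions over continuous codomains: a nearly tight transfer from the noise-free case

Claude

*Autonomous unpublished manuscript*

## Abstract

Over an integer codomain, resampling and rounding transfer any noise-free runtime bound to the noisy case. Over a continuous codomain, no transfer holds for all families of functions. We determine the cost of the transfer for families of bounded functions on $\mathbb R^d$ with a bounded $k$-th derivative.

Take any randomized noise-free algorithm that searches in a ball. Assume that its guarantee extends to the functions within $\varepsilon$ of the family whose $k$-th derivative obeys a $2^k$ times larger bound. We run this algorithm under any i.i.d. additive unbiased noise of variance $\sigma^2$, losing $2\varepsilon$ in precision. Each exact evaluation costs $\tilde O(Vd^{k+1}/\varepsilon^2)$ noisy ones, where $V=\sigma^2+\sup f^2$.

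For every fixed $k\ge2$, this factor is optimal in the worst case, up to logarithms. In large dimension, with Gaussian noise and $\sigma\ge\varepsilon$, we construct families on which every algorithm pays it. The factor is therefore cubic in the dimension for functions with a Lipschitz gradient, and it grows with the order of smoothness.

## 1 Introduction

### 1.1 State of the Art

Akimoto, Astete-Morales and Teytaud [1] showed how to deduce noisy runtimes from noise-free ones when the fitness is an integer. One averages several evaluations of each search point and rounds the result. With high probability the algorithm then sees only exact values. The overhead is logarithmic for Gaussian noise. Medians give a logarithmic overhead for many other noises [7], and the logarithm is sometimes necessary in noisy query problems [8]. The extension to continuous codomains, with a limited requested precision, is left open in [1].

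Rounding cannot recover a real value, and an algorithm may depend on all its digits. It may compare two almost equal values, or divide by the distance between two very close points. Brukhim, Pacchiano, Dudík and Schapire [4] give a family that is solved with one exact evaluation and with no bounded number of noisy ones. Some stability of the problem is therefore needed.

Tolerance to arbitrary small errors in the values would make the question trivial, since resampling would suffice. Noise-free analyses rarely provide it. They usually hold for all functions that satisfy some bounds on their derivatives, so they tolerate *smooth* perturbations. This is the only stability that we assume.

The closest result known to us is the transfer theorem of Kerger, Molinaro, Jiang and Basu [9], from which we take the idea of giving the algorithm exact data of a nearby function. They treat convex functions, with bounded errors on values and gradients. Over $r$ steps, their error is multiplied by $O(r)$ and their smoothness constant by $O(\sqrt{dr})$. Their nearby function is built in response to the queries. This is an obstacle for randomized methods such as evolutionary algorithms, whose guarantees concern a function fixed before the run.

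Two other constructions are related. Randomized smoothing [11, 14] defines a fixed smooth function, but returns only random estimates of it. The interpolation scheme of [6] evaluates a smooth interpolant of grid data exactly, with polynomial losses in its derivatives.

Our nearby function is independent of the algorithm, as in local reconstruction [16]. It needs neither convexity nor gradients, and its errors do not grow with $r$. We build it by combining Gaussian smoothing with sampling from a shared Poisson process (see [13]). We also prove a matching lower bound against all algorithms. To our knowledge, no sharp relation between noise-free and noisy runtimes was known for smooth families.

### 1.2 Framework

The integer $k\ge1$ is fixed. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line. We write $B_R$ for the Euclidean ball of radius $R$ centered at the origin. For $u:\mathbb R^d\to\mathbb R$, let
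$$|u|_j=\sup_x\ \sup_{\|v\|=1}|\partial_v^ju(x)|,\qquad \Delta_yu(x)=u(x+y)-u(x).$$
By polarization, mixed derivatives of order $j\le k+1$ along unit vectors are at most $C|u|_j$. The same holds pointwise in $x$.

Let $\mathcal F_k(L)$ be the set of bounded functions with a Lipschitz $(k-1)$-th derivative and $|u|_k\le L$. Derivatives of order $k$ are understood almost everywhere. The Landau–Kolmogorov inequality [10], applied on lines, gives
$$|u|_j\le C\,|u|_0^{1-j/k}\,|u|_k^{j/k}\qquad(0\le j\le k).\tag{1}$$

Fix a smooth $\varrho:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The cutoff $\kappa_s(x)=\varrho(\|x\|^2/s^2)$ equals $1$ on $B_s$ and vanishes outside $B_{2s}$. It satisfies $|\kappa_s|_j\le Cs^{-j}$ for $j\le k$.

#### 1.2.1 Formalization of problems and algorithms

A problem is a family $G\subset\mathcal F_k(L)$. Its *smooth neighborhood* is
$$G^\varepsilon=\{g\in\mathcal F_k(2^kL):\ |g-f|_0\le\varepsilon\text{ for some }f\in G\}.$$
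A point $x$ is *$\alpha$-optimal* for $f$ if $f(x)\ge\sup f-\alpha$. An algorithm is a possibly randomized rule
$$x_{n+1}=\mathrm{Opt}(x_1,\dots,x_n,y_1,\dots,y_n).$$

In the noise-free case, $y_n=f(x_n)$. In the noisy case, an evaluation at any $p\in\mathbb R^d$ returns $f(p)+\omega$. The variables $\omega$ are i.i.d., with mean $0$ and variance at most $\sigma^2$. Their law need not be known. We assume a known bound
$$V\ge\sigma^2+\sup_{f\in G}|f|_0^2 .$$

#### 1.2.2 Formalization of Poisson-rounded algorithms

We round the whole noisy landscape to one smooth function. The construction has three parameters: a clipping level $B$, a scale $h$ and a sample size $M$. We fix three functions:

- $\psi$ is smooth with bounded derivatives, $\psi(y)=y$ on $[-1,1]$, and $|\psi(y)|\le\min(|y|,2)$.
- $\chi$ is smooth with compact support in $(0,\infty)$, and $\int\chi(a)e^{-a}\,da=1$.
- $\varphi_h$ is the density of $hZ/\sqrt d$, where $Z$ is a standard Gaussian vector.

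We write $S_hu=u*\varphi_h$.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Each $(p,t)\in\Pi$ carries its own clipped evaluation $Y_{p,t}=B\psi((f(p)+\omega)/B)$. Define
$$\hat F_h(x)=\frac1M\sum_{(p,t)\in\Pi}Y_{p,t}\,\chi\big(a_x(p,t)\big),\qquad a_x(p,t)=\ln\frac{M\varphi_h(p-x)}{t}.\tag{2}$$
We call $(p,t)$ *active at $x$* if $a_x(p,t)>0$. Only active points contribute to $\hat F_h$ and its derivatives at $x$. With $k$ independent processes, set
$$\hat F=\sum_{i=1}^k(-1)^{i+1}\binom ki\hat F_{ih}.\tag{3}$$

The algorithm $\Pi$-Opt runs Opt with $y_n=\hat F(x_n)$. It evaluates $f$ at a Poisson point the first time that point is active, and stores the result. It also evaluates each $x_n$ once, so that hitting times carry over.

The processes need not be generated in advance. At $x_n$, one draws a fresh process on the region active at $x_n$ and discards its points in previously explored regions. The stored points are used there instead. Thus the construction is efficient.

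### 1.3 Outline of the paper

Section 2 bounds the runtime of $\Pi$-Opt on $G$ by the noise-free runtime of Opt on $G^\varepsilon$, times $\tilde O(Vd^{k+1}/\varepsilon^2)$. Section 3 extends this to unknown runtimes and arbitrary criteria. Section 4 proves the matching worst-case lower bound for $k\ge2$. Section 5 characterizes the smooth families that are tractable under noise and discusses the case $k=1$. Section 6 concludes.

## 2 Analysis of the runtime

### 2.1 Accuracy of the rounded function

We use three standard facts about a sum $\Sigma=\sum\xi$ over a marked Poisson process of finite intensity $\mu$ [12, 15]. First, $\mathbb E\Sigma=\int\xi\,d\mu$. Second, $\ln\mathbb Ee^{\Sigma}=\int(e^\xi-1)\,d\mu$. Third, if $|\xi|\le b$, then Bernstein's inequality holds:
$$\Pr(|\Sigma-\mathbb E\Sigma|\ge s)\le2\exp\Big(-\frac{s^2}{2\int\xi^2d\mu+2bs/3}\Big).\tag{4}$$

**Proposition 2.1.** *There is $C_0$, depending only on $k$, with the following property. Let $\varepsilon,\delta\in(0,1]$. Assume that, given $\Pi$, the marks in (2) are independent, with laws depending only on $p$, and satisfy*
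$$\mathbb EY_{p,t}=F(p),\qquad \mathbb EY_{p,t}^2\le1,\qquad |Y_{p,t}|\le2/\varepsilon .$$
*Let $\Lambda\ge\ln\big(2+d(1+R/h)/(\varepsilon\delta)\big)$ and $M=C_0d^{k+1}\Lambda^{1+k/2}/\varepsilon^2$. With probability at least $1-\delta$, for all $x\in B_R$, at most $CM$ points are active at $x$, and*
$$|\partial_v^j(\hat F_h-S_hF)(x)|\le\varepsilon h^{-j}\qquad\text{for all }\|v\|=1,\ 0\le j\le k.$$

*Proof.* Rescale space so that $h=\sqrt d$. Then $\varphi=\varphi_h$ is the standard Gaussian density, and $\ln(1+R)\le\Lambda$. It is enough to bound all the errors by $\tau=\varepsilon d^{-k/2}$. The constants $C,c$ below do not depend on $C_0$ or on the constant $C_1$ introduced in Step 2.

Fix $x$ and put $z=p-x$, $a=a_x(p,t)$. Then $dp\,dt=M\varphi(z)e^{-a}\,dz\,da$. So the number of active points is Poisson with mean $M$, and each has a standard Gaussian $z$.

Along a unit direction $v$, we have $a_{x+sv}=a+s\langle z,v\rangle-s^2/2$. Therefore
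$$|\partial_v^j\chi(a_x)|\le C(1+|\langle z,v\rangle|)^j\,\mathbf 1_{a>0}\qquad(j\le k+1).\tag{5}$$
Differentiating the identity $\int\chi(a_x(p,t))\,dt=M\varphi(p-x)$ and integrating against $F$ gives
$$\mathbb E\,\partial_v^j\hat F_h(x)=\partial_v^jS_hF(x).$$

**Step 1: a crude uniform bound.** Take a $d^{-1/2}$-net of $B_R$ with at most $e^{Cd\Lambda}$ points, and let $x_0$ be one of them. In this step, $z=p-x_0$. A point that is active somewhere within distance $d^{-1/2}$ of $x_0$ satisfies
$$t\le M\varphi(z)e^{\|z\|/\sqrt d}.$$
This region has finite volume, for any $x_0\in\mathbb R^d$. So (2) is almost surely a locally finite sum, and $\hat F_h$ is smooth.

Let $\Sigma$ be the sum of $1+\|z\|^2/d$ over the points of this region. Since $\|z\|/\sqrt d\le2+\|z\|^2/(8d)$,
$$\ln\mathbb Ee^{\Sigma/8}\le CM\,\mathbb Ee^{\|Z\|^2/(4d)}\le CM.$$
Hence $\Sigma\le CM$ except with probability $e^{-M}$. For $C_0$ large, this bound holds on the whole net with probability at least $1-\delta/2$.

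On that event, each $x\in B_R$ has at most $CM$ active points, all within distance $C\sqrt{dM}$ of $x$. We have $d\le M$ and $1/\varepsilon\le M$. Also $|S_hF|_j\le C$, because $|F|\le1$. Thus (5) yields
$$|\partial_v^j(\hat F_h-S_hF)(x)|\le CM^{k+2}\qquad(x\in B_R,\ \|v\|=1,\ j\le k+1).\tag{6}$$

**Step 2: one point and one direction.** Fix $x$, $v$ and $j\le k$, and let $U=C_1d\Lambda$. In the sum $M\partial_v^j\hat F_h(x)$, discard the terms with $|\langle p-x,v\rangle|>2\sqrt U$.

Some active point is discarded with probability at most $2Me^{-2U}$. By (5) and Cauchy–Schwarz, discarding changes the mean of $\partial_v^j\hat F_h(x)$ by at most $Ce^{-U}$.

The remaining terms are bounded by $b=CU^{k/2}/\varepsilon$, and they satisfy $\int\xi^2d\mu\le CM$. Apply (4) with $s=M\tau/4$. Its exponent is at least
$$c\min(M\tau^2,\ M\tau/b)\ \ge\ c\,C_0C_1^{-k/2}d\Lambda .$$
This exceeds $U$ if $C_0$ is a large enough constant times $C_1^{1+k/2}$.

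Suppose also that $M\le e^U$ and $Ce^{-U}\le\tau/4$. Then the error at $(x,v,j)$ is at most $\tau/2$, except with probability $4e^{-U}$.

**Step 3: all points and directions.** On the event of Step 1, (6) and polarization show that the error is $CM^{k+2}$-Lipschitz in $(x,v)$. So it suffices to apply Step 2 on a net of mesh $c\tau M^{-k-2}$ in the product of $B_R$ and the unit sphere. Such a net has at most $\exp(Cd(\Lambda+\ln C_0))$ points.

Since $\ln C_0=O(\ln C_1)$, a large enough $C_1$ meets the two conditions of Step 2. It also makes the union bound over the net and over $j$ smaller than $\delta/2$. ∎

The exponent $k+1$ has two sources. A $k$-th directional derivative of the kernel multiplies the variance by $d^k$. Uniformity over points and directions costs one more factor $d$.

### 2.2 Runtime analysis with Poisson rounding – any noise with finite variance

**Theorem 2.2.** *Let $G\subset\mathcal F_k(L)$ and $0<\varepsilon\le\sqrt V$. Assume that Opt searches in $B_R$. Assume also that, for every $g\in G^\varepsilon$, it evaluates an $\alpha$-optimal point of $g$ within $r$ noise-free evaluations, with probability at least $1-\delta$. Define*
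$$\Lambda=\ln\Big(2+\frac{d\sqrt V\,\big(1+R(L/\varepsilon)^{1/k}\big)}{\varepsilon\delta}\Big).$$
*There are $B,h,M$, depending only on $k,d,L,V,R,\varepsilon,\delta$, with the following property. For every $f\in G$ and every noise as in Section 1.2.1, with probability at least $(1-\delta)^2$, $\Pi$-Opt evaluates an $(\alpha+2\varepsilon)$-optimal point of $f$ within*
$$C\,r\,\frac{V\,d^{k+1}}{\varepsilon^2}\,\Lambda^{1+k/2}\tag{7}$$
*noisy evaluations.*

*Proof.* Divide all values by $\sqrt V$, so that $V=1$. Set
$$h=(c_1\varepsilon/L)^{1/k},\qquad \varepsilon'=c_2\varepsilon,\qquad B=1/\varepsilon',$$
where the small constants $c_1$ and then $c_2$ are chosen below.

**Smoothing.** Let $S=\sum_{i=1}^k(-1)^{i+1}\binom kiS_{ih}$. Then $f-Sf=(-1)^k\,\mathbb E\,\Delta^k_{hZ/\sqrt d}f$. For $c_1$ small,
$$|f-Sf|_0\le CLh^k\le\varepsilon/2,\qquad |Sf|_k\le(2^k-1)L.\tag{8}$$

**Clipping.** The mean of a mark at $p$ is $F(p)=f(p)+\zeta(f(p))$, where
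$$\zeta(y)=\mathbb E\big[B\psi((y+\omega)/B)-(y+\omega)\big].$$
The integrand and its derivatives vanish when $|y+\omega|\le B$. For $|y|\le1$ we have $\mathbb E(y+\omega)^2\le2$. Hence $|\zeta(y)|\le4/B$, and $|\zeta^{(j)}(y)|\le C/B^2$ for $1\le j\le k$.

By (1), $|f|_j\le CL^{j/k}\le Ch^{-j}$. The chain rule gives $|F-f|_j\le C\varepsilon'h^{-j}$, and thus
$$|SF-Sf|_j\le C\varepsilon'h^{-j}\qquad(0\le j\le k).\tag{9}$$

**Sampling.** Put $R_1=R+h$. Apply Proposition 2.1 to each term of (3), with accuracy $\varepsilon'$, radius $2R_1$, risk $\delta/k$, and a constant multiple of $\Lambda$. This fixes $M\le Cd^{k+1}\Lambda^{1+k/2}/\varepsilon^2$.

With (9), we get an event $E$ of probability at least $1-\delta$ on which the following holds throughout $B_{2R_1}$. At most $CM$ points are active, and
$$|\partial_v^j(\hat F-Sf)|\le C\varepsilon'h^{-j}\qquad(0\le j\le k).$$

**The nearby function.** Define
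$$g=Sf+\kappa_{R_1}\cdot(\hat F-Sf).\tag{10}$$
It is smooth and equals $\hat F$ on a neighborhood of $B_R$. On $E$, the Leibniz rule gives $|g-Sf|_j\le C\varepsilon'h^{-j}$. For $c_2$ small, this bound is at most $\varepsilon/2$ when $j=0$ and at most $L$ when $j=k$. By (8), $|g-f|_0\le\varepsilon$ and $|g|_k\le2^kL$. So $g\in G^\varepsilon$.

**The run.** Each mark uses fresh noise when it is first needed. The law of the run is therefore unchanged if all processes and marks are drawn in advance, independently of the random choices of Opt.

Condition on such a draw in $E$. Then $g$ is a fixed member of $G^\varepsilon$, and Opt performs a noise-free run on it. With probability at least $1-\delta$, it reaches an $\alpha$-optimal point of $g$ within $r$ steps. That point is $(\alpha+2\varepsilon)$-optimal for $f$. Each step costs at most $CM+1$ evaluations. ∎

## 3 Extension to unknown runtimes and general criteria

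Neither the parameters nor the event $E$ depend on the length of the run. For each $f\in G$, let $Q_f$ be any measurable property of a finite or infinite sequence of search points.

**Theorem 3.1 (anytime case).** *Assume that Opt searches in $B_R$. Assume that for every $f\in G$ and every smooth $g\in\mathcal F_k(2^kL)$ with $|g-f|_0\le\varepsilon$, its run on $g$ satisfies $Q_f$ with probability at least $1-\delta$. Opt may use exact derivatives of any order as well as values.*

*Take the parameters of Theorem 2.2, and answer these queries with $\hat F$. With probability at least $(1-\delta)^2$, the sequence $(x_n)$ produced from noisy values of $f$ satisfies $Q_f$. On the same event, for all $n$, the first $n$ iterations cost at most (7) with $r=n$.*

*Proof.* Condition on a draw in $E$, as above. The functions $g$ and $\hat F$ agree near $B_R$, so all their derivatives agree on $B_R$. These derivatives are computed from the active points alone. The whole run is thus a run on the fixed function $g$, and each iteration costs at most $CM+1$ evaluations. ∎

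**Remark 3.2.** For $k\le2$, the factor $2^k$ can be replaced by $1+\eta$, for any $\eta\in(0,1]$. Use $S=S_h$ and $\hat F=\hat F_h$. Then $|f-Sf|_0\le Lh^k$ and $|Sf|_k\le L$. Taking $\varepsilon'=c_2\eta\varepsilon$ gives $|g-S_hf|_k\le\eta L$. The cost grows by $\eta^{-2}$, up to logarithms.

## 4 Approximate tightness in the Gaussian case

We now show that the factor $d^{k+1}\sigma^2/\varepsilon^2$ can be forced by the problem itself. The noisy algorithm knows $G$, may evaluate anywhere in $\mathbb R^d$, and need not simulate a noise-free algorithm.

**Theorem 4.1.** *Let $k\ge2$, and let $d$ be large enough in terms of $k$. Let $L>0$ and $\sigma\ge\varepsilon>0$. Let $m\ge1$ be an integer with $m\sigma/\varepsilon\le2^d$, and put $\lambda=\ln(dm\sigma/\varepsilon)$. There is a finite family $G\subset\mathcal F_k(L)$, with $|f|_0\le\varepsilon\ln^3d$ for all $f\in G$, such that:*

1. *A randomized noise-free algorithm evaluates a $2\varepsilon$-optimal point of any $g\in G^\varepsilon$ within $Cm\lambda^6$ evaluations, with probability at least $0.9$. It searches in a ball of radius $(\varepsilon/L)^{1/k}e^{C\lambda}$.*
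2. *Under Gaussian noise of variance $\sigma^2$, consider any algorithm that makes at most*
$$c\,m\,\frac{\sigma^2d^{k+1}}{\varepsilon^2\ln^5d}$$
*evaluations. For some $f\in G$, it evaluates a $4\varepsilon$-optimal point with probability at most $1/2$.*

For these families we may take $V=2\sigma^2\ln^6d$. Theorem 2.2, applied to part 1, then matches part 2 up to a power of $\lambda$.

The proof stores one bit in about $d^k$ waves of very small amplitude. No smooth perturbation of size $\varepsilon$ can erase more than a small fraction of them, so a few exact finite differences recover the bit. Under noise, each wave must be detected at its own amplitude.

We work in units where each wave has amplitude $1$, and set
$$A=d^{(k+1)/2},\qquad H=A\sqrt{\ln d},\qquad \varepsilon_0=\frac{A}{\ln^2d},\qquad \sigma_0=\frac{\sigma\varepsilon_0}{\varepsilon},\qquad q=\lceil(k+3)\log_2d\rceil .$$

### 4.1 Encoding one bit

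There is a subgroup of $\{\pm1\}^d$, of size at most $2(2d)^k$, whose uniform distribution has $2k$-wise independent uniform coordinates [2]. Its size is at least $\binom dk$, since the multilinear monomials of degree $k$ are orthonormal on it.

Let $\Omega$ be its image under the homomorphism $w\mapsto w_1w$. No two elements of $\Omega$ are opposite. The even moments of linear forms, up to order $2k$, are those of independent signs. Hence
$$cd^k\le|\Omega|\le Cd^k,\qquad \frac1{|\Omega|}\sum_{w\in\Omega}\langle w,v\rangle^{2j}\le C\|v\|^{2j}\quad(0\le j\le k).\tag{11}$$

Split $\Omega$ into blocks of size $q$, leaving out fewer than $q$ elements. Let $\Omega'$ be the union of the blocks, so that $|\Omega'|\ge|\Omega|/2$.

A vector $\theta\in\{\pm1\}^{\Omega'}$ *encodes* $b\in\{\pm1\}$ if its product over every block is $b$. Put
$$P_\theta(x)=\sum_{w\in\Omega'}\theta_w\cos\langle w,x\rangle .$$

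**Lemma 4.2.** *There is $C_2$, depending only on $k$, such that a uniformly random encoding of $b$ satisfies $|P_\theta|_j\le C_2H$ for all $j\le k$, with probability at least $1-e^{-d}$.*

We call such an encoding *tame*.

*Proof.* Fix $x$, a unit vector $v$ and $j\le k$. Then $\partial_v^jP_\theta(x)=\sum_w\theta_wc_w$, with $\sum_wc_w^2\le Cd^k$ by (11).

Separate the last element of each block from the other elements. This splits the sum in two, and each part is a sum of independent uniform signs with fixed coefficients. By Hoeffding's inequality, the total exceeds $C_2H/2$ in absolute value with probability at most $4\exp(-cC_2^2\,d\ln d)$.

The sum is $2\pi$-periodic in each coordinate of $x$, and $Cd^{2k}$-Lipschitz in $(x,v)$. A net of mesh $d^{-2k}$ has at most $d^{Cd}$ points. A union bound concludes the proof. ∎

### 4.2 Reading the bit without noise

Let $W=d^{k+1}$ and $\rho=4W\sqrt d$.

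**Lemma 4.3.** *Let $u$ satisfy $|u|_j\le CH$ for $j\le k$. Assume that $u=P_\theta+e$ on $B_\rho$, where $\theta$ encodes $b$ and*
$$|e|\le\varepsilon_0,\qquad \|\nabla e\|\le CA(\ln d)^{-3/4}\qquad\text{on }B_\rho.\tag{12}$$
*For $d$ large, a fixed randomized procedure finds $b$ with probability at least $3/4$, using $O(\ln^4d)$ exact values of $u$ in $B_\rho$.*

*Proof.* **A window.** Let $\beta(x)$ be proportional to $\prod_i\cos^{k+1}(x_i/2W)$ on $[-\pi W,\pi W]^d$ and zero elsewhere, with $\|\beta\|_{L^2}=1$. Expectations refer to $x$ with density $\beta^2$.

Each factor of $\beta^2$ is a trigonometric polynomial in $x_i/W$ of degree $k+1<W$. Hence
$$\mathbb E\exp(\mathrm i\langle\nu,x\rangle)=0\qquad\text{for all }\nu\in\mathbb Z^d\setminus\{0\}.\tag{13}$$
Every partial derivative of $\beta$ of order between $1$ and $k$ has $L^2$ norm at most $C/W$. Therefore $\|\partial_i(\beta^2)\|_{L^1}\le C/W$, and
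$$\|\beta(\cdot+y)-\beta\|_{L^2}+\|\beta^2(\cdot+y)-\beta^2\|_{L^1}\le C\|y\|_1/W.\tag{14}$$

**The estimator.** For $w\in\Omega'$, let $y=\pi w/d$. Then $\langle w,y\rangle=\|y\|_1=\pi$. Define
$$X_w=2(-2)^{-k}\cos\langle w,x\rangle\,\Delta_y^ku(x)=2^{1-k}\sum_{i=0}^k\binom ki\,u(x+iy)\cos\langle w,x+iy\rangle .$$
It uses $k+1$ values of $u$ in $B_\rho$. Below, $\operatorname{avg}$ denotes the average over $w\in\Omega'$.

**Bias.** By (14) and then (13),
$$\mathbb EX_w=2\,\mathbb E[u(x)\cos\langle w,x\rangle]+O(H/W)=\theta_w+2\,\mathbb E[e(x)\cos\langle w,x\rangle]+O(H/W).$$
Since $\partial_w\sin\langle w,x\rangle=d\cos\langle w,x\rangle$, integration by parts gives
$$\mathbb EX_w-\theta_w=-\frac2d\,\mathbb E\big[\langle\nabla e(x),w\rangle\sin\langle w,x\rangle\big]+O(H/W).$$

By (13), the vector fields $\sqrt{2/d}\;w\sin\langle w,x\rangle$ are orthonormal. By Bessel's inequality, the squares of the main terms sum over $w$ to at most
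$$\frac2d\,\mathbb E\|\nabla e\|^2\le Cd^k(\ln d)^{-3/2}.$$
Since $|\Omega'|\ge cd^k$ and $H^2/W^2=d^{-k-1}\ln d$, we obtain
$$\operatorname{avg}\,(\mathbb EX_w-\theta_w)^2\le C(\ln d)^{-3/2}.\tag{15}$$

**Second moment.** We have $\mathbb EX_w^2\le C\|\beta\,\Delta_y^ku\|_{L^2}^2$. By (14), the functions $\beta\,\Delta_y^ku$ and $\Delta_y^k(\beta u)$ differ by at most $CH/W$ in $L^2$.

The Fourier multiplier of $\Delta_y^k$ has modulus at most $(\pi/d)^k|\langle w,\xi\rangle|^k$. Plancherel's theorem and (11) give
$$\operatorname{avg}\|\Delta_y^k(\beta u)\|_{L^2}^2\le\frac{C}{d^{2k}}\int\|\xi\|^{2k}\,|\widehat{\beta u}(\xi)|^2\,d\xi=\frac{C}{d^{2k}}\sum_{i_1,\dots,i_k}\|\partial_{i_1}\cdots\partial_{i_k}(\beta u)\|_{L^2}^2 .$$

Expand each derivative by the Leibniz rule. The terms in which $\beta$ is differentiated contribute at most $Cd^kH^2/W^2$ to the sum.

For the other terms, fix $i_1,\dots,i_{k-1}$. The gradient of $\partial_{i_1}\cdots\partial_{i_{k-1}}u$ has Euclidean norm at most $CH$. So these terms contribute at most $Cd^{k-1}H^2=Cd^{2k}\ln d$. Hence
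$$\operatorname{avg}\,\mathbb EX_w^2\le C\ln d.\tag{16}$$

**Decoding.** Choose a block uniformly at random. For each $w$ in it, let $\bar X_w$ be the mean of $\lceil\ln^3d\rceil$ independent copies of $X_w$. Return the product of the signs of the $\bar X_w$.

An error requires $\sum_w(\bar X_w-\theta_w)^2\ge1$, where the sum is over the chosen block. By (15) and (16), this sum has expectation at most
$$Cq\big((\ln d)^{-3/2}+(\ln d)^{-2}\big),$$
which tends to $0$. Markov's inequality concludes the proof. ∎

### 4.3 Hiding the bit under noise

Let $\pi_b$ be the uniform distribution on the tame encodings of $b$, and let $n=\lfloor\sigma_0^2/(4q)\rfloor$.

**Lemma 4.4.** *Consider any algorithm that makes at most $n$ evaluations of $\kappa_\rho P_\theta$, with Gaussian noise of variance $\sigma_0^2$. The laws of its run under $\theta\sim\pi_{+1}$ and $\theta\sim\pi_{-1}$ are within $Cd^{-3}$ in total variation.*

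*Proof.* Dropping the tameness condition costs at most $2e^{-d}$, and it makes the blocks independent. We change their products from $+1$ to $-1$ one block at a time. Fix one block $J$ and condition on all other signs.

Up to a known term, the $t$-th evaluation has mean $\sum_{w\in J}c_{w,t}\theta_w$. The coefficients satisfy $|c_{w,t}|\le1$ and are determined by the $t$-th search point.

Given $\theta$, let $\Xi_{w,t}\sim\mathcal N(\theta_w,\sigma_0^2/q)$ be independent, for $w\in J$ and $t\le n$. The $t$-th evaluation can be produced from $\sum_wc_{w,t}\Xi_{w,t}$ by adding an independent centered Gaussian of variance $\sigma_0^2(1-\sum_wc_{w,t}^2/q)$. So the whole adaptive run is a randomized function of the array $(\Xi_{w,t})$.

Let $\mu_\pm$ be the law of $(\Xi_{w,t})_{t\le n}$ when $\theta_w=\pm1$. The Kullback–Leibler divergence between them is $2nq/\sigma_0^2\le1/2$. Pinsker's inequality gives $\mathrm{TV}(\mu_+,\mu_-)\le1/2$.

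The laws of the array under the two possible products differ by the signed measure $2^{1-q}(\mu_+-\mu_-)^{\otimes q}$. Their distance is therefore $\mathrm{TV}(\mu_+,\mu_-)^q\le2^{-q}$. Summing over the blocks gives at most $|\Omega|2^{-q}\le Cd^{-3}$. ∎

### 4.4 From bits to an optimization problem

We let the hidden bits determine the address of the optimum. This indexing device is standard in query complexity; see for example [3].

*Proof of Theorem 4.1.* **The family.** Let $\ell=\lceil\log_2(mn)\rceil$. Then $\ell\le C\lambda\le Cd$. Place $m\ell+2^\ell$ disjoint balls of radius $2\rho$, called *cells*, consecutively along the first axis. In each cell, coordinates are taken from its center.

- The *data cells* are indexed by $(i,j)$, with $i\le m$ and $j\le\ell$. We call $i$ the row. In cell $(i,j)$, set $f=\kappa_\rho P_{\theta^{ij}}$, where $\theta^{ij}$ is a tame encoding of a bit $b_{ij}$.
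- The *target cells* are indexed by $\{\pm1\}^\ell$. Define $a^*$ by $a_j^*=\prod_ib_{ij}$. In cell $a^*$, set $f=(C_2+1)H\kappa_\rho$.
- Everywhere else, set $f=0$.

Let $G$ consist of all these functions. Then $G\subset\mathcal F_k(L_0)$ with $L_0=CH$. Since $H>4\varepsilon_0$, every $4\varepsilon_0$-optimal point lies in cell $a^*$.

**The noise-free case.** Let $g\in G^{\varepsilon_0}$ be within $\varepsilon_0$ of $f\in G$, and put $e=g-f$. By (1), $|g|_j\le CH$ for all $j\le k$. Since $k\ge2$ and $|e|_k\le CH$, (1) also gives
$$|e|_1\le C\varepsilon_0^{1-1/k}H^{1/k}\le C\sqrt{\varepsilon_0H}=CA(\ln d)^{-3/4}.\tag{17}$$

So Lemma 4.3 applies in every data cell. Taking the majority of $O(\ln(2m\ell))$ repetitions per cell recovers all the bits with probability at least $0.9$. This uses $O(m\lambda^6)$ evaluations.

The algorithm then evaluates the center of cell $a^*$. This point maximizes $f$, so it is $2\varepsilon_0$-optimal for $g$.

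**The noisy case.** Draw the bits independently and uniformly, then draw the $\theta^{ij}\sim\pi_{b_{ij}}$ independently. Consider an algorithm with at most $N\le mn/10$ evaluations.

Let $f^\circ$ be $f$ with its peak in cell $a^*$ removed. The runs on $f$ and $f^\circ$ can be coupled to agree until the first visit to that cell. It is therefore enough to bound the probability that the run on $f^\circ$ visits cell $a^*$.

Some row $i$ receives at most $N/m$ evaluations in expectation. It receives more than $n$ with probability at most $1/10$. We stop the run just before its $(n+1)$-th evaluation in this row.

Condition on all the bits. Replace the $\ell$ cells of row $i$, one at a time, by independent cells drawn from $\pi_{+1}$, while keeping the definition of $a^*$. At each step the other cells can be simulated internally, so Lemma 4.4 applies. The law of the stopped run changes by at most $C\ell d^{-3}$ in total.

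After these replacements, the run is independent of the bits of row $i$. So $a^*$ is uniform and independent of the run. It is visited with probability at most $N2^{-\ell}\le1/10$.

The average success probability is thus at most $1/5+C\ell d^{-3}\le1/2$. This bound then holds for some $f\in G$. Finally,
$$n\ge c\,\frac{\sigma^2d^{k+1}}{\varepsilon^2\ln^5d}.$$

**Scaling.** Replace each $f$ by $(\varepsilon/\varepsilon_0)f(\cdot/s)$, where $s=(\varepsilon L_0/(\varepsilon_0L))^{1/k}$. This maps $(\varepsilon_0,\sigma_0,L_0)$ to $(\varepsilon,\sigma,L)$.

The values are now at most $C\varepsilon(\ln d)^{5/2}\le\varepsilon\ln^3d$ in absolute value. The cells lie in a ball of radius $Cs\rho(m\ell+2^\ell)\le(\varepsilon/L)^{1/k}e^{C\lambda}$. ∎

The proof is unchanged if the factor $2^k$ in the definition of $G^\varepsilon$ is replaced by any larger constant. The constants and the threshold on $d$ then depend on it.

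## 5 Discussion

### 5.1 The smooth neighborhood is the right assumption

Fix $k$ and $\sigma>0$. Consider families $G_d\subset\mathcal F_k(L_d)$ with values in $[-1,1]$ and $L_d\le2^{\mathrm{poly}(d)}$.

Call an algorithm *efficient* if, for each $d$ and $\alpha\in(0,1]$, it evaluates an $\alpha$-optimal point with probability at least $3/4$. It must use $\mathrm{poly}(d,1/\alpha)$ evaluations, inside a ball of radius $2^{\mathrm{poly}(d,1/\alpha)}$.

**Corollary 5.1.** *There is an efficient algorithm for $(G_d)$ under Gaussian noise of variance $\sigma^2$ if and only if there is an efficient noise-free algorithm for $(G_d^\varepsilon)$, for some $\varepsilon=1/\mathrm{poly}(d,1/\alpha)$.*

*Proof.* Suppose that the noise-free algorithm exists. We may assume $\varepsilon\le\alpha$. Apply Theorem 2.2 with $\delta=1/4$. Here $\Lambda$ is polynomial. By Step 1 of Proposition 2.1, the evaluated points lie within $\mathrm{poly}(d,1/\alpha)\cdot h$ of $B_R$ on the event $E$, and we stop the run otherwise.

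If $h\le R$, this respects the bound on the radius. If $h>R$, we distinguish two cases. When $h\le CR/\varepsilon$, the bound still holds. When $h>CR/\varepsilon$, inequality (1) shows that $f$ varies by at most $\varepsilon$ on $B_R$. This ball contains an $\alpha$-optimal point, so the origin is $2\alpha$-optimal. In all cases we reach precision $3\alpha$ with probability at least $1/2$.

Conversely, suppose that a noisy algorithm uses $N$ evaluations. As in [1], run it on a noise-free function with artificial noise added. Take $\varepsilon=\min(\alpha,\sigma/(2\sqrt N))$, and let $|g-f|_0\le\varepsilon$. The runs on $f$ and $g$ have divergence at most $N\varepsilon^2/(2\sigma^2)\le1/8$. By Pinsker's inequality [5], their distance is at most $1/4$. So the run on $g$ reaches precision $3\alpha$ with probability at least $1/2$.

In both directions, replace $\alpha$ by $\alpha/3$ and make two independent runs. ∎

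### 5.2 The Lipschitz case: partial tightness

For $k=1$, Theorem 2.2 gives the factor $\tilde O(Vd^2/\varepsilon^2)$. The proof of Theorem 4.1 uses $k\ge2$ only in (17). It therefore gives the exponent $2$ for $k=1$ if the neighborhood is also required to satisfy $|g-f|_1\le L/\ln^2d$. Remark 3.2 concerns closeness to the smoothed function, so it does not remove this extra condition. For $G^\varepsilon$ itself, we do not know whether the exponent $2$ is optimal.

### 5.3 Consequences

A noise-free guarantee stated for all functions with given bounds on their values and $k$-th derivative meets our assumption automatically, after a change of constants. The analysis of the algorithm does not have to be reopened.

For example, let $G$ consist of the $f\in\mathcal F_2(L)$ with $|f|_0\le1$, and let $\gamma^2\le L$. Suppose that an algorithm searches in a ball and finds a point with gradient norm at most $\gamma$, for every $g\in\mathcal F_2(4L)$ with $|g|_0\le2$. By (1), the choice $\varepsilon=c\gamma^2/L$ ensures $|g-f|_1\le\gamma$. Theorem 3.1 then gives a point with $\|\nabla f\|\le2\gamma$ from noisy values, at a cost of $\tilde O(Vd^3L^2/\gamma^4)$ per iteration.

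Algorithms designed for one particular family can be much faster. Theorem 4.1 says that no better factor holds for all families. Table 1 summarizes the bounds.

| Regularity | Sufficient, finite variance | Necessary in the worst case, Gaussian noise |
|---|---|---|
| Lipschitz ($k=1$) | $Vd^2/\varepsilon^2$ | see Section 5.2 |
| Lipschitz gradient ($k=2$) | $Vd^3/\varepsilon^2$ | $\sigma^2d^3/\varepsilon^2$ |
| Lipschitz Hessian ($k=3$) | $Vd^4/\varepsilon^2$ | $\sigma^2d^4/\varepsilon^2$ |
| Any fixed $k\ge2$ | $Vd^{k+1}/\varepsilon^2$ | $\sigma^2d^{k+1}/\varepsilon^2$ |

**Table 1:** Noisy evaluations on $G$ per noise-free evaluation on $G^\varepsilon$, up to logarithmic factors, under the assumptions of Theorems 2.2 and 4.1.

## 6 Conclusion

The rounding argument of [1] has a counterpart over continuous codomains. Noisy evaluations can be rounded to a single smooth function that is close to the objective, independent of the algorithm, and exactly computable in any given ball. Every noise-free guarantee that is stable under smooth perturbations then transfers to the noisy case. For each fixed $k\ge2$, the worst-case cost per evaluation is $Vd^{k+1}/\varepsilon^2$ up to logarithms, and Gaussian noise already attains it.

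**Further work.** The optimal exponent for $k=1$ remains open. So does the dependence on $\sigma$ when the noise is much smaller than the range of the objective. Our algorithm also evaluates $f$ outside the search ball, and hard constraints would require a different kernel.
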